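# Error Bounds and Uniform Local Quadratic Convergence for Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Newton-type method for complementarity problems in $n$ variables whose mapping and Jacobian are Lipschitz continuous and whose natural residual is a local error bound. Once the residual is below an explicit threshold, all but at most $n$ iterations reduce it quadratically, each by one truncated linear least-squares solve. Solutions need not be isolated or strictly complementary. The threshold and the rate depend only on $n$ and on the Lipschitz and error bound constants, which the method takes as input. For monotone problems, the exceptional iterations together require $O(n^{3/2}\log(2n\kappa L))$ linear systems, where $\kappa$ and $L$ are the error bound and Lipschitz constants. For monotone problems we also give a restarted version that needs no constants and converges globally and Q-quadratically.

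**Keywords:** Complementarity problem, error bound, quadratic convergence, degenerate solution, conjugate gradient method, interior-point method.

## 1 Introduction

Let $F:\Re^n_+\to\Re^n$ be continuously differentiable. The complementarity problem (CP) asks for an $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Its solution set $X^*$ is taken to be nonempty throughout. An affine $F$ gives a linear CP (LCP), and the optimality conditions of a smooth convex program give a CP with monotone $F$. We write

$$w(x)=(x,F(x))\in\Re^{2n},\qquad r(x)=\|\min\{x,F(x)\}\|,$$

and work under the following hypothesis.

**Assumption A.** There are constants $L\ge1$, $\lambda\ge0$, $\kappa\ge1$ and $\delta>0$ such that, for all $x,x'\in\Re^n_+$,

$$\|w(x)-w(x')\|\le L\|x-x'\|,\qquad \|F'(x)-F'(x')\|\le\lambda\|x-x'\|, \tag{2}$$

$$\operatorname{dist}(x,X^*)\le\kappa\, r(x)\quad\text{if } r(x)\le\delta. \tag{3}$$

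The error bound (3) permits nonisolated solutions. Every solvable LCP satisfies Assumption A with $\lambda=0$ [19].

Tseng [23] used (3) to analyze two continuation methods with parameter $\mu^t$. He proved that, for all large $t$, the Newton step has length at most $C_1\mu^t$ and $\mu^{t+1}\le C_2(\mu^t)^2$. His Proposition 1 treats an interior-point method for monotone $F$ under Assumption A. His Proposition 2 treats a smoothing method for monotone affine $F$. Both assume that the iterates $(x^t,y^t)$ are bounded, that $\mu^t\to0$, and that strict complementarity holds in the form $\liminf_t (x^t+y^t)>0$. The constants, and the iteration at which the fast rate begins, depend on the size of this limit inferior.

Later work has relaxed these hypotheses in several ways. For monotone LCP, Mizuno [15] and Sturm [21] obtain superlinear interior-point methods without strict complementarity; see [16] for a recent semidefinite counterpart. The fast rates of the smoothing method in [11] are also for LCP, and need nonsingularity or strict complementarity.

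For nonlinear $F$, the Newton-type schemes of Fischer [8] and of Lee and Wright [14] reach a quadratic rate under (3), and [14] also covers Hölder error bounds. These schemes solve an LCP at every iteration, to an accuracy that increases as $r(x^t)\to0$. The cost of such subproblems at degenerate solutions led Dan, Yamashita and Fukushima [3], building on [25], to pass to a smooth system formed from asymptotically identified index sets. Theirs is the closest earlier result. Fast convergence on that smooth system calls for an error bound of its own. Similarly, the LP-Newton method [5] and its relatives are analyzed in [9] under error bounds for the individual smooth pieces. Neither condition follows from (3), even for monotone $F$, as an example in Sec. 3 shows.

We show that Assumption A alone gives Tseng's two estimates for a suitably modified method, with $\mu^t=r(x^t)$ and with explicit constants. The method takes the constants of Assumption A as input.

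* Start from any $x^0\ge0$ whose residual is below a threshold of size $\min\{\delta,1/\lambda\}/\mathrm{poly}(n,\kappa,L)$. Then every step has length at most $C_1\mu^t$, and **all but at most $n$ iterations** satisfy $\mu^{t+1}\le C_2(\mu^t)^2$ and need only one truncated least-squares solve. Here $C_1=O(n^{3/2}\kappa^2L^2)$ and $C_2=3L\lambda C_1^2$. Neither monotonicity nor strict complementarity is used (Prop. 1).
* If $F$ is monotone, the exceptional iterations together need $O(n^{3/2}\log(2n\kappa L))$ linear systems. A monotone LCP is solved exactly. A restarted version converges globally and Q-quadratically without knowing any constant (Prop. 2).

For monotone $F$, residual $\varepsilon$ is therefore reached from such an $x^0$ with

$$O\big(n^{3/2}\log(2n\kappa L)\big)+\log_2\log_2(2\mu^0/\varepsilon)$$

linear solves, however small the positive components of the solutions are. To our knowledge, no bound of this kind was known for nonlinear CP. Nor was quadratic convergence with eventually one linear solve per iteration known under (2), (3) and monotonicity alone.

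Several ingredients come from earlier work. Thresholding by a function of the residual is the identification device of [6], and projection onto a guessed face is used for finite termination in [26]. Progress is measured by a bounded number of combinatorial events in the linear programming algorithms of Tardos [22], Vavasis and Ye [24], and Dadush, Natura and Végh [2]. Our corrector adapts the short-step method of [12] to a path with both a barrier and a proximal term, as in [20].

The new point is an alternative satisfied by the predictor. Either it reduces the residual quadratically, or it ends where a correction of *fixed relative accuracy* reveals a new positive component of the limit. No conditioning of the guessed system enters this argument.

Sec. 2 states the method, and Sec. 3 proves its rate for general $F$. Sec. 4 constructs the corrector for monotone $F$ and treats global convergence. Sec. 5 lists some remaining questions.

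We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e$ for the vector of ones, and $[x]_+=\max\{x,0\}$. For vectors $x,y,u$, the corresponding diagonal matrices are $X,Y,U$. For $Z\subset\{1,\dots,2n\}$, $w_Z$ is the subvector of $w$ indexed by $Z$, and $w_Z'$ is its Jacobian. The indices $i$ and $n+i$ are said to form a *pair*. Operation counts refer to exact real arithmetic with square roots.

## 2 A Newton-Type Predictor-Corrector Method

The method and its analysis use the constants

$$\gamma=6\sqrt n\,\kappa,\quad \eta=\frac1{16L\gamma},\quad C_1=70\sqrt n\,L^2\gamma^2,\quad C_2=3L\lambda C_1^2,\quad \theta=\frac1{34\sqrt n\,L^2C_1}, \tag{4}$$

$$\bar\tau=\Big(\frac{\theta}{18n\kappa}\Big)^2,\qquad \hat\delta=\min\Big\{\delta,\frac{\bar\tau}{4\kappa\lambda}\Big\},\qquad \bar\mu=\frac{\hat\delta}{C_1}, \tag{5}$$

where $\hat\delta=\delta$ if $\lambda=0$. We have not tried to optimize them.

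At a point $x\ge0$, the components of $w$ regarded as positive are those in

$$P(x)=\{j\in\{1,\dots,2n\}: w_j(x)>2LC_1r(x)\}. \tag{6}$$

The predictor tries to make all other components vanish. Linearization gives a system $b+Au=0$ in $u\in\Re^n$, which may be inconsistent and arbitrarily ill conditioned. We apply the conjugate gradient method [10] to its normal equations. Set $u^0=0$, $q^k=A^T(b+Au^k)$, $p^0=-q^0$, and

$$u^{k+1}=u^k+\alpha_kp^k,\qquad \alpha_k=\frac{\|q^k\|^2}{\|Ap^k\|^2},\qquad p^{k+1}=-q^{k+1}+\frac{\|q^{k+1}\|^2}{\|q^k\|^2}p^k. \tag{7}$$

Let $\mathrm{CG}(A,b)$ be the first $u^k$ with $\|q^k\|\le\eta\|b+Au^k\|$. A stopping test of this form is used in LSQR [18].

We call $(\hat x,\hat\mu)$ *admissible* if $\hat x\ge0$, $r(\hat x)\le\hat\mu$ and $0<\hat\mu\le\hat\delta$. A *correction* of $(\hat x,\hat\mu)$ is any $x^+$ with

$$x^+\ge0,\qquad \|x^+-\hat x\|\le\gamma\hat\mu,\qquad r(x^+)\le\theta\hat\mu. \tag{8}$$

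**Algorithm 1** *Choose $x^0\ge0$ with $r(x^0)\le\bar\mu$. For $t=0,1,\dots$, let $x=x^t$ and $\mu=\mu^t=r(x^t)$, and stop if $\mu=0$. Otherwise let $Z$ be the complement of $P(x)$, let $b=w_Z(x)$ and $A=w'_Z(x)$, and proceed as follows.*

1. *If $\|b\|>2L\gamma\mu$, set $(\hat x,\hat\mu)=(x,\mu)$ and go to Step 3.*
2. *Compute $u=\mathrm{CG}(A,b)$, $s=\|b+Au\|$ and $\hat x=[x+u]_+$. If $s\le\lambda C_1^2\mu^2$, set $x^{t+1}=\hat x$ and end the iteration. Otherwise set $\hat\mu=3Ls$ and go to Step 3.*
3. *Let $x^{t+1}$ be a correction of $(\hat x,\hat\mu)$.*

An iteration is *slow* if it reaches Step 3, and *fast* otherwise.

**Note 1.** Under Assumption A, every admissible $(\hat x,\hat\mu)$ has a correction that can be computed from the linearization $\ell(x)=F(\hat x)+F'(\hat x)(x-\hat x)$. With $\omega=\lambda\kappa^2\hat\mu^2/2$, consider

$$\{x\ge0:\ \|x-\hat x\|_\infty\le\kappa\hat\mu,\ \ \|\min\{x,\ell(x)\}\|_\infty\le\omega\}.$$

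This set is a union of $2^n$ polyhedra. By (2) and (3), it contains any solution nearest to $\hat x$. Each of its points satisfies $\|x-\hat x\|\le\gamma\hat\mu$ and $r(x)\le(\sqrt n+n)\omega\le n\kappa\bar\tau\hat\mu/4\le\theta\hat\mu$. For monotone $F$, Sec. 4 replaces this enumeration by a polynomial procedure.

**Note 2.** The parameter $\mu^t$ has the same role as in [23]. For each smoothing function $g$ considered there, $(x^t,F(x^t),\mu^t)$ lies in the neighborhood [23, (11)] with $\beta_1=1+g(0)$.

**Note 3.** The interior-point predictor of [23] could not give our result. Take $n=1$ and $F(x)=x+c$ with $c\ge0$, so that $\kappa=1$, $L=\sqrt2$ and $\lambda=0$. At a central point, where $y=x+c$ and $xy=\nu$, that predictor is $u=v=-\nu/(x+y)$. For every $\alpha\in[0,1]$,

$$(x+\alpha u)(y+\alpha v)=(1-\alpha)\nu+\frac{\alpha^2\nu^2}{c^2+4\nu}\ge\frac\nu5\qquad\text{if }\nu\ge c^2.$$

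Its fast rate thus begins arbitrarily late as $c\to0$, and never begins when $c=0$; compare [17].

## 3 Quadratic convergence analysis for general mappings

We first record some elementary facts. By (2), for $x,x'\ge0$,

$$\|w'(x)\|\le L,\qquad \|w(x')-w(x)-w'(x)(x'-x)\|\le\tfrac\lambda2\|x'-x\|^2. \tag{9}$$

Since $|\min\{a,c\}-\min\{a',c'\}|\le\max\{|a-a'|,|c-c'|\}$, the function $r$ is Lipschitz continuous with constant $L$. Also,

$$w_j(x)\ge-r(x)\qquad\text{for all } j. \tag{10}$$

Because $\min\{x_i,F_i(x)\}\le r(x)$, the set $P(x)$ contains at most one index of each pair. Let $Z$ be its complement. We have $|\min\{a,c\}|\le|c|$ when $a\ge0$, and $\min\{a,c\}^2\le a^2+c^2$ always. Hence

$$r(x')\le\|w_Z(x')\|\qquad\text{whenever } x'\ge0\text{ and } w_{P(x)}(x')\ge0. \tag{11}$$

The first lemma bounds the predictor independently of the singular values of $A$. It can be read as a constructive form of Ekeland's principle [4] for the function $\|b+Au\|$.

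**Lemma 1** *For any $A\in\Re^{m\times n}$ and $b\in\Re^m$, the vector $u=\mathrm{CG}(A,b)$ is reached in at most $n$ steps of (7) and satisfies*

$$\|b+Au\|\le\|b\|,\qquad \|A^T(b+Au)\|\le\eta\|b+Au\|,\qquad \|u\|\le2\sqrt n\,\|b\|/\eta. \tag{12}$$

**Proof.** The iteration stays in the range of $A^T$, on which $A^TA$ is positive definite. By the standard properties of conjugate gradients [10], it is defined while $q^k\ne0$, the $q^k$ are mutually orthogonal, and $(p^k)^Tq^k=-\|q^k\|^2$. The stopping test therefore holds at some first index $\bar k\le n$, which gives the second inequality.

Put $s_k=\|b+Au^k\|$. For $k<\bar k$ we have $s_k^2-s_{k+1}^2=\alpha_k\|q^k\|^2>0$, which gives the first inequality. The recursion for $p^k$ yields $p^k/\|q^k\|^2=-\sum_{j\le k}q^j/\|q^j\|^2$. By orthogonality,

$$\|u^{k+1}-u^k\|=(s_k^2-s_{k+1}^2)\Big(\sum_{j\le k}\|q^j\|^{-2}\Big)^{1/2}.$$

For $j\le k<\bar k$ the test has failed, so $\|q^j\|>\eta s_j\ge\eta s_k>0$. The sum has at most $n$ terms. Consequently

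$$\|u^{k+1}-u^k\|\le\frac{\sqrt n\,(s_k^2-s_{k+1}^2)}{\eta s_k}\le\frac{2\sqrt n}{\eta}(s_k-s_{k+1}).$$

Summation over $k<\bar k$ gives the third inequality. ∎

The next lemma describes one iteration. In particular, an index never leaves the set (6).

**Lemma 2** *Let Assumption A hold, and apply one iteration of Algorithm 1 to $x\ge0$ with $0<\mu=r(x)\le\bar\mu$. If Step 3 is reached, then $(\hat x,\hat\mu)$ is admissible. The new point $x^+$ satisfies*

$$\|x^+-x\|\le C_1\mu,\qquad r(x^+)\le\mu/2,\qquad P(x)\subset P(x^+). \tag{13}$$

*If the iteration is fast, then $r(x^+)\le C_2\mu^2$.*

**Proof.** Suppose first that Step 2 is executed, so that $\|b\|\le2L\gamma\mu$. Lemma 1 and the nonexpansiveness of $[\cdot]_+$ give

$$s\le2L\gamma\mu,\qquad \|\hat x-x\|\le\|u\|\le64\sqrt n\,L^2\gamma^2\mu\le C_1\mu. \tag{14}$$

If $i\le n$ and $i\in P(x)$, then $x_i+u_i>0$ by (6) and (14). If $i\le n$ and $i\in Z$, then $x_i+u_i$ is a component of $b+Au$. Hence

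$$\|\hat x-(x+u)\|\le s. \tag{15}$$

By (2), (6) and (14), $w_{P(x)}(\hat x)>0$. Then (11), (9) and (15) yield

$$r(\hat x)\le\|w_Z(\hat x)\|\le(1+L)s+\tfrac12\lambda C_1^2\mu^2\le3L\max\{s,\lambda C_1^2\mu^2\}. \tag{16}$$

In a fast iteration, (14) gives the bound on the step and (16) gives $r(x^+)\le C_2\mu^2$. This is at most $\mu/2$, because (4), (5) and $\bar\tau\le\theta$ imply

$$C_2\bar\mu\le LC_1\bar\tau\le LC_1\theta\le1/2. \tag{17}$$

Now consider a slow iteration. If Step 3 is entered from Step 2, then (14) and (16) show that

$$r(\hat x)\le\hat\mu\le6L^2\gamma\mu,\qquad \|\hat x-x\|\le64\sqrt n\,L^2\gamma^2\mu.$$

These inequalities are trivial if it is entered from Step 1. In both cases $0<\hat\mu\le C_1\mu\le\hat\delta$, so $(\hat x,\hat\mu)$ is admissible. By (8),

$$\|x^+-x\|\le(64\sqrt n+6)L^2\gamma^2\mu\le C_1\mu,\qquad r(x^+)\le\theta C_1\mu\le\mu/2.$$

Finally, in either type of iteration, each $j\in P(x)$ satisfies

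$$w_j(x^+)>2LC_1\mu-LC_1\mu\ge2LC_1r(x^+).$$

Thus $j\in P(x^+)$. ∎

The third lemma contains the alternative announced in Sec. 1.

**Lemma 3** *In the setting of Lemma 2, if the iteration is slow, then $P(x^+)$ is strictly larger than $P(x)$.*

**Proof.** We claim that

$$\|w_Z(x^+)\|\ge\hat\mu/(12L). \tag{18}$$

If Step 3 is entered from Step 1, then $\hat\mu=\mu$ and $\|w_Z(x^+)\|\ge\|b\|-L\gamma\mu>L\gamma\mu$, so (18) holds.

Otherwise $s>\lambda C_1^2\mu^2\ge0$ and $\hat\mu=3Ls$. The unit vector $\zeta=(b+Au)/s$ satisfies $\|A^T\zeta\|\le\eta$ by (12). From (8) and (15),

$$\|x^+-(x+u)\|\le(3L\gamma+1)s\le4L\gamma s.$$

Using (9) and (13), we obtain

$$\begin{aligned}
\|w_Z(x^+)\|\ \ge\ \zeta^Tw_Z(x^+)&\ge\zeta^T(b+Au)+\zeta^TA(x^+-x-u)-\tfrac12\lambda C_1^2\mu^2\\
&\ge s-4L\gamma\eta s-s/2\ =\ s/4.
\end{aligned}$$

This proves (18).

Since $|Z|\le2n$ and $12\sqrt2<17$, some $j\in Z$ satisfies

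$$|w_j(x^+)|>\frac{\hat\mu}{17\sqrt n\,L}=2LC_1\theta\hat\mu\ge2LC_1r(x^+).$$

By (10), this component cannot be negative. Hence $j\in P(x^+)\setminus P(x)$, and the inclusion in (13) completes the proof. ∎

These lemmas lead to our main result. If Algorithm 1 stops, we regard its sequence as constant from then on.

**Proposition 1** *Let Assumption A hold, and let $x^0\ge0$ satisfy $r(x^0)\le\bar\mu$. Then Algorithm 1 is well defined. For any choice of corrections, $\{x^t\}$ converges to some $x^*\in X^*$, and the following hold.*

*(a) For every $t$,*

$$\|x^{t+1}-x^t\|\le C_1\mu^t,\qquad \mu^{t+1}\le\mu^t/2. \tag{19}$$

*(b) The number of slow iterations is at most the number of indices $j$ with $0<w_j(x^*)\le4LC_1\mu^0$. In particular, it is at most $n$.*

*(c) Every fast iteration satisfies*

$$\mu^{t+1}\le C_2(\mu^t)^2 \tag{20}$$

*and $\|x^{t+1}-x^*\|\le2L^2C_1C_2\|x^t-x^*\|^2$.*

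*(d) For $0<\varepsilon<\mu^0$, we have $\mu^t\le\varepsilon$ whenever $t\ge n+\log_2\log_2(2\mu^0/\varepsilon)$. If $\lambda=0$, the algorithm stops at a solution after at most $n+1$ iterations.*

**Proof.** Lemma 2, Note 1 and induction show that the algorithm is well defined and that (a) holds. By (19), $\{x^t\}$ converges to some $x^*\ge0$ with $r(x^*)=0$, and

$$\|x^t-x^*\|\le2C_1\mu^t. \tag{21}$$

The sets $P(x^t)$ are nested, and by Lemma 3 each slow iteration adds an index. If $j\in P(x^t)$, then (6) and (21) give $w_j(x^*)>0$. If $j\notin P(x^0)$, they give $w_j(x^*)\le4LC_1\mu^0$. At most one component of $w(x^*)$ in each pair is positive, so (b) follows.

Inequality (20) is part of Lemma 2. Combining it with (21) at $t+1$ and with $\mu^t\le L\|x^t-x^*\|$ proves (c).

Suppose $\lambda>0$ and that $k$ of the first $t$ iterations are fast. A fast iteration replaces $C_2\mu$ by at most its square, and a slow one decreases it. With (17), this gives

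$$\mu^t\le\mu^0(C_2\mu^0)^{2^k-1}\le2\mu^0\,2^{-2^k}.$$

Unless the algorithm has stopped, $k\ge t-n$, which proves (d) in this case. If $\lambda=0$, then $C_2=0$ and the first fast iteration produces a solution. ∎

By part (b), pairs with $x_i^*=F_i(x^*)=0$ contribute nothing to the bound on slow iterations. Each small positive component contributes one, whatever its size.

The error bound is also necessary for the conclusion. If some method produces nonnegative iterates satisfying (19) from every $x^0\ge0$ with $r(x^0)\le\bar\mu$, then (21) at $t=0$ gives (3) with constants $2C_1$ and $\bar\mu$.

The proof uses (2) and (3) only at points within distance $2C_1\mu^0$ of $x^0$. If they hold just near one solution $\bar x$, then Prop. 1 holds for all $x^0\ge0$ sufficiently close to $\bar x$.

This local form applies where error bounds for reduced systems fail. Let

$$F(x)=\big(2x_3(x_1-1),\ -x_3,\ x_2-(x_1-1)^2\big).$$

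The symmetric part of $F'(x)$ is $\operatorname{diag}(2x_3,0,0)$, so $F$ is monotone on $\Re^3_+$. The solution set is $X^*=\{x\ge0:x_3=0,\ F_3(x)\ge0\}$. Setting $x_3$ to zero and increasing $x_2$ shows that

$$\operatorname{dist}(x,X^*)^2\le x_3^2+[-F_3(x)]_+^2\le r(x)^2\qquad\text{for all }x\ge0.$$

Thus (3) holds with $\kappa=1$. At $\bar x=(1,0,0)$, the identified system is $x_2=x_3=0$, $F(x)=0$, and one of the active pieces is $F_1(x)=x_2=F_3(x)=0$. Both force $x_1=1$, yet both have residual $c^2$ at $(1+c,0,0)$. Neither has a Lipschitz error bound at $\bar x$.

## 4 Complexity analysis for monotone mappings

We now compute corrections by path following. Fix $\hat x\ge0$ and $\rho>0$, let $M=F'(\hat x)$, and define

$$R_\tau(x,y)=F(\hat x)+(M+\tau I)(x-\hat x)-y\qquad(\tau>0).$$

The path consists of the positive solutions of $R_\tau(x,y)=0$, $Xy=\tau\rho^2e$. The corresponding Newton equations are

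$$(M+\tau I)u-v=-R_\tau(x,y),\qquad Yu+Xv=\tau\rho^2e-Xy. \tag{22}$$

The starting point is built from the smoothing function $g(\xi)=(\sqrt{\xi^2+4}+\xi)/2$ of Chen and Harker [1], Kanzow and Smale, applied componentwise. It satisfies

$$g(\xi)g(-\xi)=1,\qquad g(\xi)-g(-\xi)=\xi,\qquad 0<g(\xi)-[\xi]_+\le1. \tag{23}$$

This choice makes the initial $\tau$ independent of the sizes of $\hat x$ and $F(\hat x)$.

**Algorithm 2** *Given $\hat x\ge0$, $\rho>0$ and $\tau_*\in(0,1]$, set*

$$\sigma=\frac1{8\sqrt n},\quad \tau=4\sqrt n\,L,\quad z=\frac{\hat x-F(\hat x)/\tau}{\rho},\quad x=\rho g(z),\quad y=\tau\rho g(-z).$$

*Repeat the following. Solve (22) and replace $(x,y)$ by $(x+u,y+v)$. If $\tau\le\tau_*$, return $x$. Otherwise replace $\tau$ by $(1-\sigma)\tau$.*

The next lemma is the usual short-step estimate [12], with the proximal term absorbing the infeasibility.

**Lemma 4** *Let $M$ be positive semidefinite, let $\nu=\tau\rho^2$, and suppose*

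$$x>0,\quad y>0,\quad \|Xy-\nu e\|\le\nu/2,\quad \|R_\tau(x,y)\|\le\tau\rho/2. \tag{24}$$

*Then (22) has a unique solution, and $(x',y')=(x+u,y+v)$ satisfies*

$$x'>0,\quad y'>0,\quad \|X'y'-\nu e\|\le5\nu/16,\quad R_\tau(x',y')=0. \tag{25}$$

**Proof.** Eliminating $v$ leaves the positive definite matrix $X^{-1}Y+M+\tau I$, so the solution exists and is unique. The first equation in (22) gives $R_\tau(x',y')=0$. With $R=R_\tau(x,y)$, it also gives

$$u^Tv\ge\tau\|u\|^2-\|R\|\|u\|\ge-\|R\|^2/(4\tau)\ge-\nu/16.$$

Let $\tilde u=(X^{-1}Y)^{1/2}u$ and $\tilde v=(XY^{-1})^{1/2}v$. The second equation reads $\tilde u+\tilde v=(XY)^{-1/2}(\nu e-Xy)$. Since $x_iy_i\ge\nu/2$, we get $\|\tilde u+\tilde v\|^2\le\nu/2$. Therefore

$$\|X'y'-\nu e\|=\|Uv\|\le\tfrac12(\|\tilde u\|^2+\|\tilde v\|^2)=\tfrac12\|\tilde u+\tilde v\|^2-u^Tv\le5\nu/16.$$

For $\alpha\in[0,1]$ it follows that

$$(x_i+\alpha u_i)(y_i+\alpha v_i)=(1-\alpha)x_iy_i+\alpha\nu+\alpha^2u_iv_i>0.$$

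By continuity, $x'>0$ and $y'>0$. ∎

The linearized problem need not have a solution. In the next lemma, the iterates are controlled by a solution of the nonlinear problem instead.

**Lemma 5** *Let $F$ be monotone on $\Re^n_+$ and satisfy (2). Suppose $\hat x\ge0$, $r(\hat x)\le\rho$, $\operatorname{dist}(\hat x,X^*)\le\rho/2$ and $\lambda\rho\le\tau_*/2$. Then Algorithm 2 solves at most $2+8\sqrt n\ln(4\sqrt nL/\tau_*)$ linear systems and returns an $x>0$ with*

$$\|x-\hat x\|\le3\sqrt n\,\rho,\qquad r(x)\le9n\sqrt{\tau_*}\,\rho. \tag{26}$$

**Proof.** Monotonicity makes $M$ positive semidefinite. Every value of $\tau$ that is used satisfies $\tau\ge7\tau_*/8\ge\lambda\rho$. We show by induction that (24) holds before each Newton step.

At the start, (23) gives $Xy=\tau\rho^2e$ and $y=F(\hat x)+\tau(x-\hat x)$. Hence $R_\tau(x,y)=M(x-\hat x)$. Since $\tau\ge1$ and $\hat x\ge0$,

$$\|x-\hat x\|\le\rho\|g(z)-[z]_+\|+\|\min\{\hat x,F(\hat x)/\tau\}\|\le\sqrt n\,\rho+r(\hat x)\le2\sqrt n\,\rho.$$

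Thus $\|R_\tau(x,y)\|\le2\sqrt nL\rho=\tau\rho/2$, and (24) holds.

Now let $(x,y)$ be the result of a Newton step taken from a point satisfying (24). By (25),

$$x^Ty\le\tfrac{21}{16}n\tau\rho^2\le(1.2)^2n\tau\rho^2. \tag{27}$$

Choose $x^*\in X^*$ with $\|x^*-\hat x\|\le\rho/2$. Put $y^*=F(x^*)$ and $E=y^*-F(\hat x)-M(x^*-\hat x)$. By (9), $\|E\|\le\lambda\rho^2/8\le\tau\rho/8$. From $R_\tau(x,y)=0$,

$$y-y^*=(M+\tau I)(x-x^*)+\tau(x^*-\hat x)-E.$$

The vectors $x,y,x^*,y^*$ are nonnegative and $(x^*)^Ty^*=0$. With $d=\|x-x^*\|$, we deduce

$$\tau d^2-\tfrac58\tau\rho d\le(x-x^*)^T(y-y^*)\le x^Ty.$$

By (27), $d\le(5/8+1.2\sqrt n)\rho$, and so

$$\|x-\hat x\|\le(9/8+1.2\sqrt n)\rho\le3\sqrt n\,\rho. \tag{28}$$

For $\tau^+=(1-\sigma)\tau\ge7\tau/8$, relations (25) and (28) give

$$\|Xy-\tau^+\rho^2e\|\le\big(\tfrac5{16}+\tfrac18\big)\tau\rho^2\le\tfrac12\tau^+\rho^2,$$

$$\|R_{\tau^+}(x,y)\|=\sigma\tau\|x-\hat x\|\le\tfrac38\tau\rho\le\tfrac12\tau^+\rho.$$

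This completes the induction.

On termination, $\lambda\rho\le\tau\le\tau_*\le1$. Using $\min\{x_i,y_i\}^2\le x_iy_i$ together with (9), (27) and (28), we find

$$r(x)\le\|\min\{x,y\}\|+\|F(x)-y\|\le1.2\sqrt{n\tau}\,\rho+3\sqrt n\,\tau\rho+4.5\,n\lambda\rho^2\le9n\sqrt{\tau_*}\,\rho.$$

The bound on the number of systems follows from $\ln(1-\sigma)\le-\sigma$. ∎

To reach the threshold $\bar\mu$ from an arbitrary $z^0\ge0$, we use the extragradient method [13]:

$$\bar z^k=[z^k-F(z^k)/(2L)]_+,\qquad z^{k+1}=[z^k-F(\bar z^k)/(2L)]_+. \tag{29}$$

For $F$ monotone and Lipschitz continuous with constant $L$, it satisfies [7, Sec. 12.1]

$$\|z^{k+1}-x^*\|^2\le\|z^k-x^*\|^2-\tfrac34\|z^k-\bar z^k\|^2\qquad\text{for all }x^*\in X^*. \tag{30}$$

When the constants are unknown, we use the following *restarted method*. In round $m=1,2,\dots$, take $2^m$ as the value of $\kappa$, $L$, $\lambda$ and of a distance estimate $D$, and take $2^{-m}$ as the value of $\delta$. Run (29) from $z^0$ until $r(z^k)\le\bar\mu$. Then run Algorithm 1 from $z^k$, using Algorithm 2 with $\rho=2\kappa\hat\mu$ and $\tau_*=\bar\tau$ in Step 3. Abandon the round as soon as one of the following occurs:

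* more than $6(LD/\bar\mu)^2$ steps of (29) are taken;
* Algorithm 2 meets a singular system or loses positivity;
* more than $n$ iterations are slow;
* (19) fails, or (20) fails in a fast iteration.

We can now state the result for monotone problems.

**Proposition 2** *Let Assumption A hold and let $F$ be monotone on $\Re^n_+$. Let Step 3 of Algorithm 1 be carried out by Algorithm 2 with $\rho=2\kappa\hat\mu$ and $\tau_*=\bar\tau$.*

*(a) For any $x^0\ge0$ with $r(x^0)\le\bar\mu$, the conclusions of Prop. 1 hold. Over the entire run, the corrections require $O(n^{3/2}\log(2n\kappa L))$ linear systems of order $n$. Apart from these, each iteration uses $O(1)$ evaluations of $F$ and $F'$ and $O(n^3)$ arithmetic operations.*

*(b) If $z^0\ge0$ and $\operatorname{dist}(z^0,X^*)\le D$, then (29) produces such an $x^0$ in at most $6(LD/\bar\mu)^2$ steps.*

*(c) Suppose $F$ is affine, and $z^0\ge0$ and a positive $D\ge\operatorname{dist}(z^0,X^*)$ are given. Then an exact solution can be computed with at most $n+1$ calls of $\mathrm{CG}$ and*

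$$O\big(\sqrt n\log(2+D/\delta)+n^{3/2}\log(2n\kappa L)\big)$$

*linear systems.*

*(d) From any $z^0\ge0$, the restarted method abandons only finitely many rounds. Its last round either stops at a solution or converges Q-quadratically to one, and contains at most $n$ slow iterations.*

**Proof.** (a) Let $(\hat x,\hat\mu)$ be admissible. Then $r(\hat x)\le\rho$, while (3) gives $\operatorname{dist}(\hat x,X^*)\le\rho/2$ and (5) gives $\lambda\rho\le\bar\tau/2$. Lemma 5 therefore applies. The bounds in (26) equal $6\sqrt n\kappa\hat\mu=\gamma\hat\mu$ and $18n\kappa\sqrt{\bar\tau}\hat\mu=\theta\hat\mu$, so the output is a correction.

By (4) and (5), $\ln(4\sqrt nL/\bar\tau)=O(\log(2n\kappa L))$. Prop. 1(b) allows at most $n$ corrections, which gives the stated total. By Lemma 1, a call of $\mathrm{CG}$ takes at most $n$ steps of $O(n^2)$ operations each.

(b) Since $z^k\ge0$ and $2L\ge1$,

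$$\|z^k-\bar z^k\|=\|\min\{z^k,F(z^k)/(2L)\}\|\ge r(z^k)/(2L).$$

Summing (30) gives $\sum_kr(z^k)^2\le\frac{16}3L^2D^2$, and the claim follows.

(c) Take $\lambda=0$, so that $\bar\mu=\delta/C_1$. Since $r(z^0)\le LD$, Lemma 5 applies with $\hat x=z^0$, $\rho=2LD$ and $\tau_*=\min\{1,(\bar\mu/(9n\rho))^2\}$. It yields an $x^0>0$ with $r(x^0)\le\bar\mu$ after $O(\sqrt n\log(2+D/\delta)+\sqrt n\log(2n\kappa L))$ linear systems. Part (a) and Prop. 1(d) give the rest.

(d) Assumption A remains true when $\kappa,L,\lambda$ are increased and $\delta$ is decreased. For all large $m$, the values used in round $m$, including $D$, are therefore valid. By (a) and (b), such a round is never abandoned. Hence there is a last round.

The values used in the last round need not be valid, but that round passes every test. By (19), its iterates converge to a solution $x^*$ and satisfy (21). All but at most $n$ of its iterations are fast and satisfy (20). Finally, $\mu^t$ is at most the true Lipschitz constant times $\|x^t-x^*\|$. Q-quadratic convergence follows as in Prop. 1(c). ∎

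The hypotheses on $F$ in Prop. 2 are those of [23, Prop. 1], and they hold in the setting of [23, Prop. 2]. Boundedness of the iterates and $\mu^t\to0$ are now conclusions, and strict complementarity is not required. The operation counts in (a)–(c) presuppose valid constants. Part (d) does not, but it gives no count for the abandoned rounds.

## 5 Conclusion and Extensions

For CP with Lipschitz continuous $F$ and $F'$, the error bound (3) supports a local quadratic rate whose constants do not involve the positive components of any solution. Near-degeneracy causes at most $n$ interruptions. For monotone $F$, each interruption costs a number of linear systems that is independent of the accuracy already reached.

The constants (4) and (5) are far too conservative for computation, and an implementation would need to choose them adaptively. We do not know whether the factor $n^{3/2}$ can be reduced by sharing work among the corrections. Since Prop. 1 uses only the specification (8), any class of nonmonotone problems with an efficient corrector would inherit a local bound like Prop. 2(a). It also remains to be seen whether a comparable uniform count holds under the Hölder error bounds of [14].
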